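# Beyond the $\sqrt K$ Signal-to-Noise Ratio: Surrogate Control Variates for Importance Weighted Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Score function estimators of the gradient of the importance weighted bound (IWAE) are known to reach a Signal-to-Noise Ratio (SNR) of order $\sqrt K$ with $K$ particles. We construct exactly unbiased estimators that exceed this order, using the same $K$ independent particles and no further evaluation of the model. The SNR results concern a fixed model as $K\to\infty$, in coordinates where the leading term of the gradient is nonzero.

Under moment conditions alone, a control variate computed by sorting the sampler's seeds gives $\mathrm{SNR}/\sqrt K\to\infty$. No choice of baselines achieves this outside a degenerate case. For bounded weights, a second control variate gives explicit rates. The SNR is at least of order $K^{1/2+s/d}$ for $s$-Hölder weights in dimension $d$, when the proposal is bounded below on a cube, or is Gaussian and $s<d/2$. It is at least of order $K/\log K$ for Poisson and geometric proposals, and of any prescribed power of $K$ on finite latent spaces. We prove matching worst-case lower bounds on the error. In the Hölder case, with continuous proposal and score, they hold for all algorithms making $K$ queries. In the geometric case they hold for all unbiased estimators based on $K$ independent particles.

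## 1 Introduction

Latent variable models are commonly fitted by following noisy gradients of a lower bound on the likelihood. When the latent variables cannot be reparameterized, the gradient for the inference network is computed with the score function estimator [1]. Its usefulness then depends on how much of its variance a control variate can remove [2].

The question is delicate for the importance weighted bound [3], because the gradient itself shrinks like $1/K$ as the number of particles grows. The SNR of the standard pathwise estimator decays like $K^{-1/2}$ [4], and a second reparameterization raises it to $K^{1/2}$ [5]. Liévin et al. [6] argued by a Taylor expansion that a score function estimator with a suitable baseline also reaches $K^{1/2}$, and introduced the OVIS estimators on this basis. Daudel, Tran and Zhang [7] recently established this rate for the high-ESS version of OVIS and for new estimators of their own. To our knowledge, $K^{1/2}$ is the best rate known for an unbiased estimator of this gradient.

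Ordinary integrals can often be estimated faster than the Monte Carlo rate, but the usual methods do not apply directly here. Stratifying the particles changes the bound being optimized [8]. Moreover, the integrand is a nonlinear function of all $K$ particles, so one evaluation uses the whole budget and leaves no separate sample for learning a control variate. We show that the two halves of the sample can nevertheless supply control variates for each other, to any polynomial order and without bias.

Our contributions are:

1. An unbiased estimator with $\mathrm{SNR}/\sqrt K\to\infty$ whenever the leading gradient term is nonzero, under moment conditions only. We also find the exact limit of what baselines can achieve (Section 3).
2. For bounded weights, an unbiased estimator whose variance is at most a constant times $K^{-3}$ times the error of a learned surrogate, up to a remainder of any prescribed polynomial order (Section 4).
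3. Lower bounds showing that the resulting rates are optimal for Hölder weights and for geometric proposals, within the classes of algorithms specified in Theorem 3.

## 2 Estimating the Gradient of the Importance Weighted Bound

**Importance weighted bound.** Fix an observation $x$ and the parameters $\theta,\phi$. Write $q=q_\phi(\cdot\mid x)$ and
$$w(z)=\frac{p_\theta(x,z)}{q(z)}>0,\qquad h(z)=\nabla_\phi\log q_\phi(z\mid x)\in\mathbb R^D,\qquad Z=\mathbb E[w].$$
The particles $z_1,\dots,z_K$ are independent draws from $q$, with weights $w_k$ and scores $h_k$. Put
$$S=\sum_kw_k,\qquad S_{-k}=S-w_k,\qquad \hat Z=S/K,\qquad v_k=w_k/S .$$
The bound is $\mathcal L_K=\mathbb E[\log\hat Z]$. Throughout, $K=2m\ge8$ is even, and $A=\{1,\dots,m\}$ and $B=\{m+1,\dots,K\}$ are the two halves of the sample.

**Score function estimator.** As in [6, 7], we assume that differentiation and integration can be exchanged, so that
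$$\mathbb E[h]=0,\qquad \nabla_\phi\mathcal L_K=\mathbb E\Big[\sum_k(\log\hat Z-v_k)h_k\Big].$$

**Control variates.** A *baseline estimator* has the form
$$g=\sum_k(\log\hat Z-v_k)h_k-\sum_kC_kh_k, \tag{1}$$
where $C_k$ is an integrable scalar or $D\times D$ matrix that depends only on $z_{-k}$ and on independent auxiliary randomness. This class contains VIMCO [2], the unbiased OVIS estimators [6], and the VIMCO-type estimators of $\nabla_\phi\mathcal L_K$ in [7]. The choice $C_k=\log(S_{-k}/K)$ gives high-ESS OVIS:
$$G=\sum_k\psi(v_k)h_k,\qquad \psi(v)=-\log(1-v)-v=\sum_{p\ge2}\frac{v^p}{p}. \tag{2}$$
Our estimators subtract further zero-mean terms from $G$.

**Signal-to-Noise Ratio.** For coordinate $i$, let $\mathrm{SNR}_i=|\mathbb E g_i|/\sqrt{\operatorname{Var}g_i}$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{Var}g=\mathbb E|g-\mathbb Eg|^2$ for a vector $g$. The positive constants $c,C$ do not depend on $K$ and may change from line to line.

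**Assumptions.** Our basic moment condition is
$$\mathbb E[w^2]+\mathbb E[\log^2w]+\mathbb E\big[(1+w^4)|h|^2\big]<\infty. \tag{M}$$
The moments $\mathbb E[w^2]$ and $\mathbb E[w^4|h|^2]$ are already needed to state the result of [6]. For explicit rates we also assume, as in Appendix B of [6], that the weights are bounded:
$$\text{(M) holds and } w\le bZ \text{ for some } b<\infty. \tag{B}$$
The estimators do not use $b$ or $Z$, and the weights need not be bounded away from zero.

## 3 Asymptotic Analysis Beyond $\sqrt K$

Define
$$\mu=\frac{\mathbb E[w^2h]}{2Z^2},\qquad \xi=\frac{w^2h}{2Z^2}-\mu-2\mu\Big(\frac wZ-1\Big).$$
Under (M), Appendix A shows that
$$G=\frac\mu K+\frac1{K^2}\sum_k\xi(z_k)+o(K^{-3/2})\quad\text{in }L^2. \tag{3}$$
In particular $K\nabla_\phi\mathcal L_K\to\mu$. The last term of $\xi$ comes from the fluctuations of $\hat Z$. It is absent from the covariance formula of [6], and does not change the order $K^{-3}$.

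**The limit of baselines.** A baseline can remove only the part of $\xi$ that is linear in the score.

**Proposition 1.** *Assume (M), and let $\sigma_i^2=\min_{\beta\in\mathbb R^D}\mathbb E(\xi_i-\beta^\top h)^2$. Every sequence of estimators of the form (1) satisfies*
$$\liminf_{K\to\infty}K^3\operatorname{Var}g_i\ge\sigma_i^2,$$
*and some sequence attains this value. Hence, if $\sigma_i>0$, all baseline estimators have $\mathrm{SNR}_i=O(\sqrt K)$.*

**A control variate for all of $\xi$.** Suppose that the particles are generated as $z_k=\tau(U_k)$ from independent uniform seeds on the circle $\mathbb R/\mathbb Z$. Every distribution on a standard Borel space has such a representation. The map $\tau$ need only be measurable and is never differentiated.

Split $B$ into sets $B_1,B_2$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Use $B_1$ to estimate the coefficients of $\xi$:
$$a=\max\Big\{\frac1K,\ \frac1{|B_1|}\sum_{l\in B_1}w_l\Big\},\qquad \tilde M=\frac1{|B_1|}\sum_{l\in B_1}w_l^2h_l,\qquad \xi^B=\frac{w^2h}{2a^2}-\frac{\tilde Mw}{a^3}. \tag{4}$$
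For $U$ on the circle, let $T(U)$ be the first seed of $B_2$ that follows $U$, and set $f^B(U)=\xi^B(\tau(T(U)))$. This step function uses only weights and scores that have already been computed. Its integral is a sum weighted by the gaps between seeds. Construct $f^A$ from $A$ in the same way, and define
$$g^{\rm nn}=G-\frac1{K^2}\sum_{k\in A}\Big(f^B(U_k)-\int f^B\Big)-\frac1{K^2}\sum_{k\in B}\Big(f^A(U_k)-\int f^A\Big). \tag{5}$$
The correction costs $O(K\log K+KD)$ operations.

**Theorem 1.** *Assume (M). The estimator $g^{\rm nn}$ is unbiased for $\nabla_\phi\mathcal L_K$, and $\operatorname{Var}g^{\rm nn}=o(K^{-3})$. Consequently*
$$\mathrm{SNR}_i/\sqrt K\to\infty\qquad\text{for every } i \text{ with }\mu_i\ne0 .$$

Both results are proved in Appendix B. Theorem 1 needs no smoothness and holds in any latent dimension, but it gives no explicit rate.

## 4 Rate-Optimal Control Variates

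The correction in (5) imitates only the linear term of (3). We now imitate $G$ to any prescribed order.

**Surrogates.** Write $y=(w,h)$. A *learning rule* is a measurable map from a training block $(z_l,w_l,h_l)_{l\le m}$ to a pair of functions $\hat y=(u,r)$ approximating $y$. We call it *admissible* if, for some fixed $\Lambda\ge1$,
$$\sup|u|\le\Lambda\max_{l\le m}w_l,\qquad |r|\le\Lambda(1+|h|).$$
With $z\sim q$ independent of the training block, its risk is
$$R_m=\mathbb E\Big[\frac{(u(z)-w(z))^2}{Z^2}\Big(1+|h(z)|^2+\frac1m\sum_{l\le m}|h_l|^2\Big)+|r(z)-h(z)|^2\Big]. \tag{6}$$

**A polynomial copy of $G$.** Fix an integer $J\ge2$. For $a>0$ and pairs $(u_k,r_k)$ with $\bar u=K^{-1}\sum_ku_k$, let
$$H_a\big((u_k,r_k)_{k\le K}\big)=\sum_k\sum_{p=2}^J\frac1p\Big(\frac{u_k\,\rho_a(\bar u)}K\Big)^pr_k,\qquad \rho_a(t)=\frac1a\sum_{j=0}^{J-1}\Big(1-\frac ta\Big)^j. \tag{7}$$
This is (2) with the series truncated and with $1/\hat Z$ replaced by its Taylor polynomial at $a$.

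**The estimator.** Let $\hat y^A,\hat y^B$ be the surrogates trained on the two halves, and let $a_A,a_B$ be the mean weights of the halves. For a list $\zeta$ of $m$ latent values, with functions applied entrywise, define
$$H^B(\zeta)=H_{a_B}\big(\hat y^B(\zeta),\,y(z_B)\big),\qquad H^A(\zeta)=\int H_{a_A}\big(\hat y^A(\zeta'),\,\hat y^A(\zeta)\big)\,q^{\otimes m}(d\zeta').$$
Each function is built from one half only. We evaluate it on the other half:
$$g^{\rm sur}=G-\Big(H^B(z_A)-\int H^B\,dq^{\otimes m}\Big)-\Big(H^A(z_B)-\int H^A\,dq^{\otimes m}\Big). \tag{8}$$
The first bracket imitates $G-\mathbb E[G\mid z_B]$, which contains every interaction between the halves. The second imitates the remaining part, $\mathbb E[G\mid z_B]-\mathbb EG$.

The integrals in (8) reduce to one-particle moments. Indeed, $H_a$ is polynomial in $\sum_ku_k$ and linear in the sums $\sum_ku_k^pr_k$. By independence, its integral over a block is an explicit polynomial in
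$$\int u^j\,dq\quad\text{and}\quad\int u^jr\,dq,\qquad j\le J^2. \tag{9}$$
These moments require no evaluation of $p_\theta$. Given them and the surrogate values at the particles, (8) costs $O(KD)$ operations for fixed $J$.

**Theorem 2.** *Assume (B). For every admissible learning rule and every $J\ge2$, the estimator $g^{\rm sur}$ is unbiased for $\nabla_\phi\mathcal L_K$, and*
$$\operatorname{Var}g^{\rm sur}\le C\big(K^{-3}R_m+K^{-2-J}\big).$$
*The constant depends only on $J$, $\Lambda$, $b$ and upper bounds for $\mathbb E|h|^2$ and $\mathbb E\log^2(w/Z)$. If $\mu_i\neq0$, then for large $K$*
$$\mathrm{SNR}_i\ge c\,\min\big\{\sqrt{K/R_m},\ K^{J/2}\big\}.$$

The proof is in Appendix C. The next two corollaries follow from specific learning rules, analysed in Appendix D.

**Discrete latent variables.** On a countable space, take $\hat y=y$ on the states seen in the training block and $\hat y=0$ elsewhere. The moments (9) are then sums of at most $m$ known terms. The risk is governed by the weighted missing mass
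$$\mathcal M(n)=\sum_zq(z)\big(1+|h(z)|^2\big)\big(1-q(z)\big)^n.$$

**Corollary 1.** *Assume (B) on a countable space. With this rule,*
$$\operatorname{Var}g^{\rm sur}\le C\big(K^{-3}\mathcal M(m-1)+K^{-2-J}\big).$$
*In particular, for $\mu_i\ne0$ and large $K$:*

1. *On a finite space, $\mathrm{SNR}_i\ge cK^{J/2}$.*
2. *On $\{0,1,2,\dots\}$, suppose that $|h(z)|\le C(1+z)$ and that $q(z+1)\le\varrho\, q(z)$ for some $\varrho<1$ and all large $z$. Then $\operatorname{Var}g^{\rm sur}\le CK^{-4}\log^2K$ and $\mathrm{SNR}_i\ge cK/\log K$.*

**Continuous latent variables.** Let the latent space be $[0,1]^d$ or $\mathbb R^d$, and let $q_-(z)$ be the infimum of the density $q$ over the unit lattice cube containing $z$. For $s>0$ put $\ell=\lceil s\rceil-1$. The Hölder norm $\|f\|_{C^s}$ is the maximum of the suprema of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

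**Corollary 2.** *Assume (M), $\|w\|_{C^s}<\infty$ and*
$$\int(1+|h|^2)\,q\,q_-^{-2s/d}\,dz<\infty. \tag{10}$$
*With a piecewise polynomial rule and any integer $J\ge1+2s/d$,*
$$\operatorname{Var}g^{\rm sur}\le CK^{-3-2s/d}.$$
*If $\mu_i\neq0$, then $\mathrm{SNR}_i\ge cK^{1/2+s/d}$ for large $K$.*

Condition (10) holds for every $s$ when $q$ is bounded below on $[0,1]^d$. For a nondegenerate Gaussian family it holds when $s<d/2$, because $h$ is a polynomial and $q_-(z)\ge q(z)e^{-C(1+|z|)}$. For this rule the moments (9) are integrals of polynomials against $q$ and $\nabla_\phi q$ over $O(K\log K)$ cubes.

**Optimality.** Keep $q$ and $h$ fixed and known. Write $\gamma(w)=\mathbb E[G]$ for the gradient of $\mathcal L_K$ when the weight function is $w$.

**Theorem 3.**

*(a) On $[0,1]^d$ or $\mathbb R^d$, let $q>0$ and $h$ be continuous. Let $w_0$ satisfy (M), $\|w_0\|_{C^s}<\infty$ and $\mu_i\ne0$. For any $\varepsilon>0$, put*
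$$\mathcal W=\{w:\ \|w-w_0\|_{C^s}\le\varepsilon,\ \ w_0/2\le w\le2w_0\}.$$
*For large $K$, every randomized algorithm that queries $w$ and its derivatives at no more than $K$ adaptively chosen points has output $g_i$ satisfying*
$$\sup_{w\in\mathcal W}\mathbb E\big(g_i-\gamma_i(w)\big)^2\ge cK^{-3-2s/d}.$$
*If the algorithm is unbiased on $\mathcal W$, then $\mathrm{SNR}_i\le CK^{1/2+s/d}$ for some $w\in\mathcal W$.*

*(b) On a countable space with $\mathbb E|h|^2<\infty$, let $g$ be a possibly randomized function of $K$ independent particles from $q$ and their weights. If $g$ is unbiased for every $w$ with values in $\{1,2\}$, then*
$$\sup_w\operatorname{Var}g\ \ge\ \frac1{256K^3}\sum_{z:\ |h(z)|\ge32\,\mathbb E|h|}q(z)\,|h(z)|^2\,\big(1-q(z)\big)^K,$$
*where the supremum is over these $w$.*

The proof is in Appendix E. The variance bound of Corollary 2 is uniform over $\mathcal W$. Under (10), the minimax mean squared error on $\mathcal W$ is therefore of order exactly $K^{-3-2s/d}$. Allowing bias, pathwise derivatives or freely placed particles does not improve this order.

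## 5 Related Work

The closest results are those of Liévin et al. [6] and Daudel, Tran and Zhang [7]. The latter also construct estimators with zero variance when $q$ is the posterior, and treat tempered weights, which we do not. Condition (M) is implied by the hypotheses of their variance expansions for VIMCO, which ask for more than eight moments of $w$, more than four of $h$, and a negative moment. Pathwise estimators are analysed in [4, 5, 9]. Burroni et al. [10] reduce variance by averaging over overlapping subsets of a larger sample.

Learned surrogates serve as control variates for gradients in RELAX [11]. Summing exactly over some discrete states and sampling the rest is also an established idea; see [12].

For ordinary integrals, subtracting an approximation of the integrand and the optimal rate $n^{-1/2-s/d}$ go back to Bakhvalov [13]. Versions based on independent samples include control functionals [14], control neighbors [15] and regression-adjusted control variates [16]. Weighting by gaps between sorted samples appears in [17], and Kim et al. [18] correct the linear part of a U-statistic by cross-fitting. Theorem 1 combines these ideas with the expansion (3). The additional ingredients of Theorem 2 are the asymmetric construction (8) and a variance bound for it that includes the interactions between particles.

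The approximation rate used in Corollary 2 is known for uniform samples on bounded domains [19]. We include a short proof of the weighted version that we need. Theorem 3(a) adapts Bakhvalov's random bump argument to a nonlinear functional, and Theorem 3(b) adapts the Godambe–Joshi bound from survey sampling [20].

## 6 Examples

### 6.1 Gaussian model

The benchmark of [4, 6] has $d=20$, a Gaussian posterior with covariance $\frac12I$, and a Gaussian proposal with covariance $\frac23I$. The weight is a multiple of a Gaussian density and $h$ is affine. Thus (B) holds and all Hölder norms of $w$ are finite.

Suppose $\mu_i\ne0$. The function $\xi_i$ is bounded and tends to $\mu_i$ at infinity, so it is not an affine function of mean zero. Hence $\sigma_i>0$, and every baseline estimator has $\mathrm{SNR}_i=O(\sqrt K)$. For any $\varepsilon>0$, Corollary 2 with $J=2$ and $s$ slightly below $d/2$ gives an unbiased estimator with $\mathrm{SNR}_i\ge cK^{1-\varepsilon}$.

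### 6.2 Count variables

The Poisson and geometric families satisfy the conditions on $q$ and $h$ in Corollary 1(2). For the geometric law $q(z)=(1-\varrho)\varrho^z$ in its natural parameter, $h(z)=z-\mathbb Ez$. For large $K$ some state has $\varrho/K<q(z)\le1/K$, and its score has order $\log K$. That state alone contributes at least $cK^{-4}\log^2K$ to the bound in Theorem 3(b). The optimal worst-case variance over weights with values in $\{1,2\}$, among the estimators of Theorem 3(b), is therefore of order exactly $K^{-4}\log^2K$.

### 6.3 Finite latent spaces

Corollary 1(1) covers the mixture model and the sigmoid belief network of [6]. The rule that stores visited states helps only once the particles cover much of the mass of $q$. This is realistic for a mixture with twenty components. A large belief network would need a surrogate that generalizes across states, and Theorem 2 applies to any admissible one.

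## 7 Conclusion

The rate $\sqrt K$ is the limit of baselines outside a degenerate case, but other control variates exceed it with the same particles and no bias. For bounded weights the gain is controlled by how well the weight function can be learned from half of the sample, and the resulting rates are optimal in the two settings identified above.

The results are theoretical, and we report no experiments. The constant in Theorem 2 depends on $\sup w/Z$, which can be very large in high dimension, so we make no claim about the regime where the effective sample size is close to one.

## Appendix A. Asymptotic Expansion

In Appendices A–D we rescale $w$ so that $Z=1$. This affects only the floor $1/K$ in (4), which becomes a constant multiple of $1/K$.

We use two standard inequalities for a square-integrable function $X$ of independent variables $z_k$:
$$\sum_k\operatorname{Var}\mathbb E[X\mid z_k]\ \le\ \operatorname{Var}X\ \le\ \frac12\sum_k\mathbb E|X-X^{(k)}|^2. \tag{11}$$
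Here $X^{(k)}$ is $X$ with $z_k$ replaced by an independent copy. The first inequality is an orthogonal projection, and the second is the Efron–Stein inequality [21].

**Lemma 1.** *Assume (M). For a set $I$ of $n\ge2$ indices, let $\mathcal N_I=\{\sum_{l\in I}w_l<n/2\}$. For any $j,k$, this event is contained in an event that is independent of $(z_j,z_k)$ and has probability at most $Ce^{-cn}$. Moreover,*
$$\mathbb E|G|^2\le CK^2,\qquad \mathbb E\big[|G|^2\mathbf 1_{\mathcal N_I}\big]\le CK^2e^{-cn}.$$

*Proof.* Removing the indices $j,k$ from the sum enlarges the event. Take $t=1/(2\mathbb Ew^2)$, so that $\mathbb Ee^{-tw}\le1-t+t^2\mathbb Ew^2/2\le e^{-3t/4}$. By Markov's inequality, the enlarged event has probability at most $e^{tn/2-3t(n-2)/4}$.

For any $j\ne k$,
$$0\le\psi(v_k)\le\log(1+w_k/w_j)\le w_k+\log(1+1/w_j).$$
Thus $\psi(v_k)|h_k|$ is bounded by a square-integrable function of $(z_j,z_k)$. Both bounds on $G$ now follow from $|G|^2\le K\sum_k\psi(v_k)^2|h_k|^2$. ∎

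**Proof of (3).** Let $\mathcal N=\mathcal N_A\cup\mathcal N_B$. Outside $\mathcal N$ we have $S\ge K/2$ and $S_{-k}\ge K/4$ for all $k$. Since $v_k/(1-v_k)=w_k/S_{-k}$,
$$0\le\psi(v_k)-\frac{v_k^2}2\le\frac{v_k^3}{1-v_k}\le16\,\frac{w_k^2}{K^2}\min\Big\{1,\frac{w_k}K\Big\}.$$
Put $\hat M=(2K)^{-1}\sum_kw_k^2h_k$ and $\pi_k=w_k^2|h_k|\min\{1,w_k/K\}$. Outside $\mathcal N$,
$$\Big|G-\frac{\hat M}{K\hat Z^2}\Big|\le\frac{16}{K^2}\sum_k\pi_k .$$
This error is $o(K^{-3/2})$ in $L^2$, because
$$K^3\,\mathbb E\Big(K^{-2}\sum_k\pi_k\Big)^2\le\mathbb E\pi_1^2+K(\mathbb E\pi_1)^2\to0.$$
The first term vanishes by dominated convergence. For the second, $\mathbb E\pi_1\le\mathbb E[w^3|h|]/K$, and this moment is finite by Cauchy–Schwarz.

Next let $Y_K=\sqrt K\big(\hat M/\max\{\hat Z,\frac12\}^2-\mu\big)$. By the delta method, $Y_K-K^{-1/2}\sum_k\xi(z_k)\to0$ in probability. Both terms are bounded in norm by $C\sqrt K(|\hat M-\mu|+|\hat Z-1|)$. The square of this bound is uniformly integrable, since normalized sums of square-integrable i.i.d. variables converge in law together with their second moments. The convergence therefore holds in $L^2$.

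Finally, $\mathbb E[|Y_K|^2\mathbf 1_{\mathcal N}]\to0$ by uniform integrability, and $K^3\mathbb E[|G-\mu/K|^2\mathbf 1_{\mathcal N}]\to0$ by Lemma 1. ∎

## Appendix B. Baselines and the First Estimator

### B.1 Proof of Proposition 1

Absorbing $\log(S_{-k}/K)$ into $C_k$, write $g=G-\sum_kC_kh_k$. For $l\ne k$, integrating over $z_l$ gives $\mathbb E[C_lh_l\mid z_k]=0$. Hence
$$\mathbb E[g\mid z_k]=\mathbb E[G\mid z_k]-\mathbb E[C_k]\,h_k.$$
We may assume that $g_i$ has finite variance. By (11) and the symmetry of $G$,
$$K^3\operatorname{Var}g_i\ge\min_\beta\operatorname{Var}\big(K^2\,\mathbb E[G_i\mid z_1]-\beta^\top h_1\big).$$
Applying the first inequality of (11) to the remainder in (3) gives
$$\operatorname{Var}\big(K^2\,\mathbb E[G_i\mid z_1]-\xi_i(z_1)\big)\to0.$$
The minimum therefore tends to $\sigma_i^2$. If $\beta$ is a minimizer in the definition of $\sigma_i^2$, then (3) shows that $G_i-K^{-2}\sum_k\beta^\top h_k$ attains the limit. ∎

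### B.2 Proof of Theorem 1

Let $X(U)=(w^2h,w)(\tau(U))$, which is square integrable by (M). Define the linear maps
$$\Theta(x',x'')=\frac{x'}2-2\mu x'',\qquad \hat\Theta(x',x'')=\frac{x'}{2a^2}-\frac{\tilde Mx''}{a^3}.$$
Then $\xi\circ\tau=\Theta X-\int\Theta X$ and $f^B(U)=\hat\Theta X(T(U))$. Let $U$ be a fresh uniform seed. We record two facts.

*The neighbor is accurate.* The differences $U_j-U \bmod 1$, $j\in B_2$, are independent uniform variables, independent of $U$. So $T(U)=U+\Delta$, where their minimum $\Delta$ is independent of $U$ and tends to zero in probability. In particular $T(U)$ is uniform. Continuity of translations in $L^2(\mathbb R/\mathbb Z)$ and bounded convergence give
$$\mathbb E|X(T(U))-X(U)|^2\to0.$$

*The coefficients are accurate.* We always have $\|\hat\Theta-\Theta\|\le CK^3(1+|\tilde M|)$. Since $|\tilde M|^2$ is at most the average of $w_l^4|h_l|^2$ over $B_1$, Lemma 1 bounds the contribution of $\mathcal N_{B_1}$ to $\mathbb E\|\hat\Theta-\Theta\|^2$ by $CK^6e^{-cK}$. Outside this event and for large $K$, $a$ is the empirical mean and $a\ge\frac12$. There,
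$$\|\hat\Theta-\Theta\|\le C\big(|a-1|+|\tilde M-2\mu|\big),$$
and the right side has second moment $O(1/K)$. Thus $\mathbb E\|\hat\Theta-\Theta\|^2\to0$.

The map $\hat\Theta$ depends on $B_1$ only, so it is independent of $(U,T)$. The corrections in (5) are therefore square integrable. Each has mean zero given its training half, which proves unbiasedness.

By (3), $K^{3/2}(g^{\rm nn}-\nabla_\phi\mathcal L_K)$ equals, up to $o(1)$ in $L^2$,
$$K^{-1/2}\sum_{k\in A}\Big(\xi(z_k)-f^B(U_k)+\int f^B\Big)$$
plus the same expression with $A$ and $B$ exchanged. Given the seeds in $B$, the displayed summands are independent and centered. The second moment of the display is thus at most
$$\mathbb E|\Theta X(U)-\hat\Theta X(T(U))|^2\le2\|\Theta\|^2\,\mathbb E|X(U)-X(T(U))|^2+2\,\mathbb E\|\hat\Theta-\Theta\|^2\ \mathbb E|X(U)|^2,$$
which tends to zero. Hence $\operatorname{Var}g^{\rm nn}=o(K^{-3})$. The SNR statement follows from $K\nabla_\phi\mathcal L_K\to\mu$. ∎

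## Appendix C. Proof of Theorem 2

Write $\chi=1+|h|$ and $\chi_k=\chi(z_k)$.

**Unbiasedness.** Let $a$ be the mean weight of a training block. All training weights, and all values of the surrogate $u$, are at most $\Lambda Ka$ in absolute value. Each evaluation of $H_a$ in the definitions of $H^A$ and $H^B$ therefore satisfies
$$|H_a|\le CK^{J^2}\sum_k\chi_k, \tag{12}$$
where the sum runs over its $K$ latent arguments. Both brackets in (8) are thus square integrable. Each has mean zero given its training half.

**Decomposition.** With $\bar G=\mathbb E[G\mid z_B]$, we have $g^{\rm sur}-\mathbb EG=T_1+T_2$, where
$$T_1=G-H^B(z_A)-\mathbb E\big[G-H^B(z_A)\mid z_B\big],$$
$$T_2=\bar G-H^A(z_B)-\mathbb E\big[\bar G-H^A(z_B)\mid z_A\big].$$
Let $z'$ be a fresh sample of $K$ particles. Integrating out half of $z'$ cannot increase a variance, so
$$\mathbb E|T_1|^2=\mathbb E\operatorname{Var}\big(G-H_{a_B}(\hat y^B(z_A),y(z_B))\ \big|\ z_B\big),$$
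$$\mathbb E|T_2|^2\le\mathbb E\operatorname{Var}\big(G(z')-H_{a_A}(\hat y^A(z'))\ \big|\ z_A\big).$$

The two right sides have the same form. We condition on a training block with mean weight $a$ and surrogate $(u,r)$. There are $K$ particles, which we again call $z_k$. Those in a set $I$ are independent of the training block and carry surrogate values. The others, if any, are the training particles and carry their true values. Here $I=A$ for $T_1$, and $I=\{1,\dots,K\}$ for $T_2$.

Let $\hat H$ be $H_a$ evaluated on these values, and let $H$ be $H_a$ evaluated on the true values of all $K$ particles. We must bound $\mathbb E\operatorname{Var}(G-\hat H\mid\text{training})$.

**Step 1: a small training mean.** By Lemma 1 and (12), the event $a<\frac12$ contributes at most a fixed power of $K$ times $Ce^{-cK}$. We may therefore restrict to $a\in[\frac12,b]$. By enlarging $C$, we may also assume $K\ge4b$.

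**Step 2: $G$ is close to $H$.** Suppose $\hat Z\ge\frac12$. Then $v_k\le2b/K\le\frac12$, so truncating the series (2) changes $\psi(v_k)$ by at most $CK^{-J-1}$. Also
$$1/\hat Z-\rho_a(\hat Z)=(1-\hat Z/a)^J/\hat Z.$$
It follows that
$$|G-H|\le CK^{-2}\sum_k|h_k|\,\big(K^{1-J}+|\hat Z-a|^J\big).$$
Both $\hat Z$ and $a$ are averages of at least $m$ bounded independent variables of mean one. Hoeffding's inequality gives $\mathbb E[|\hat Z-a|^{2J}\mid z_k]\le CK^{-J}$ for each $k$.

The event $\hat Z<\frac12$ has an exponentially small contribution, by Lemma 1 and the bound $|H|\le CK^{-2}\sum_k|h_k|$. Since $J\ge2$, we obtain
$$\mathbb E\big[|G-H|^2\,\mathbf 1_{a\ge1/2}\big]\le CK^{-2-J}. \tag{13}$$

**Step 3: $\hat H-H$ has small variance.** Work conditionally on the training block. Let $\hat R$ be the conditional version of (6), so that $\mathbb E\hat R=R_m$. Write
$$H_a=K^{-2}\sum_kF(u_k,\bar u)\,r_k,\qquad F(u,\bar u)=\sum_{p=2}^J\frac{K^{2-p}}p\big(u\,\rho_a(\bar u)\big)^p.$$
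On $[-\Lambda b,\Lambda b]^2$, the function $F$ and its derivatives up to order two are bounded uniformly in $K$ and in $a\in[\frac12,b]$.

For $k\in I$ put $\delta_k=u(z_k)-w_k$ and $\eta_k=r(z_k)-h_k$. For $k\notin I$ set both to zero. Let $e_k=|\eta_k|+|\delta_k|\chi_k$. Interpolate by $u_k^t=w_k+t\delta_k$ and $r_k^t=h_k+t\eta_k$ for $t\in[0,1]$, noting that $|u_k^t|\le\Lambda b$ and $|r_k^t|\le\Lambda\chi_k$. Then $\hat H-H=K^{-2}\int_0^1\Gamma_t\,dt$, where
$$\Gamma_t=\sum_k\Big[F(u_k^t,\bar u^t)\,\eta_k+\partial_1F(u_k^t,\bar u^t)\,\delta_kr_k^t\Big]+\bar\delta\,W_t,\qquad W_t=\sum_k\partial_2F(u_k^t,\bar u^t)\,r_k^t,$$
and $\bar\delta=K^{-1}\sum_k\delta_k$.

Replace one particle $z_j$, $j\in I$, by an independent copy, and mark the new quantities with a prime. For a nonnegative list $(x_k)$ write $\langle x\rangle=x_j+x_j'+K^{-1}\sum_kx_k$. The mean $\bar u^t$ moves by at most $C/K$. The first sum in $\Gamma_t$ therefore moves by at most $C\langle e\rangle$, and
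$$|\bar\delta|\le\langle|\delta|\rangle,\qquad |\bar\delta-\bar\delta'|\le\frac{\langle|\delta|\rangle}K,\qquad |W_t-W_t'|\le C\langle\chi\rangle,\qquad |W_t'|\le CK\langle\chi\rangle .$$
Since $\langle x\rangle^2\le3\langle x^2\rangle$, this gives
$$|\Gamma_t-\Gamma_t'|^2\le C\big(\langle e^2\rangle+\langle\delta^2\rangle\langle\chi^2\rangle\big).$$

The conditional mean of $\langle e^2\rangle$ is at most $C\hat R$. The product is a sum of terms $\delta_k^2\chi_l^2$ with total coefficient 9, where the indices range over the particles and the new copy. A nonzero term is of one of three kinds.

- If $l=k$, its conditional mean is $\int(u-w)^2\chi^2\,dq$.
- If $l\ne k$ is not a training particle, its conditional mean is $\int(u-w)^2dq\int\chi^2dq$.
- If $l$ is a training particle, its conditional mean is $\chi_l^2\int(u-w)^2dq$. Such an $l$ has coefficient $1/K$ in $\langle\chi^2\rangle$.

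By (6), the total is at most $C\hat R$. The Efron–Stein inequality now gives $\operatorname{Var}\Gamma_t\le CK\hat R$, and Jensen's inequality gives
$$\operatorname{Var}(\hat H-H\mid\text{training})\le CK^{-3}\hat R. \tag{14}$$

Finally, $\operatorname{Var}(G-\hat H)\le2\,\mathbb E|G-H|^2+2\operatorname{Var}(\hat H-H)$, conditionally on the training block. Step 1, (13) and (14) prove the variance bound. The SNR bound follows from $K\nabla_\phi\mathcal L_K\to\mu$. ∎

## Appendix D. Learning Rules

### D.1 Proof of Corollary 1

The rule is admissible with $\Lambda=1$. Its error vanishes at visited states, and elsewhere $|u-w|\le b$ and $|r-h|=|h|$. Given any one training particle, the state $z$ is unvisited with probability at most $(1-q(z))^{m-1}$. Hence $R_m\le C\mathcal M(m-1)$, and Theorem 2 applies.

On a finite space $\mathcal M(n)$ decays exponentially, which gives (1).

In case (2), $q(z)\le C\varrho^z$, so the states $z>C_1\log n$ contribute $O(1/n)$ to $\mathcal M(n)$ when $C_1$ is large. The other states contribute at most
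$$\frac{C\log^2n}n\sum_znq(z)\,e^{-nq(z)}.$$
Each interval $[2^j,2^{j+1})$ contains $nq(z)$ for a bounded number of states $z$. The last sum is therefore at most $C\sum_{j\in\mathbb Z}2^je^{-2^j}<\infty$. Thus $\mathcal M(n)\le Cn^{-1}\log^2n$. ∎

### D.2 Proof of Corollary 2

**Local fits.** Polynomials $P$ of degree at most $\ell$ satisfy $\sup|\nabla P|\le C_0\sup|P|$ on the unit cube, by equivalence of norms. Fix a positive integer $L\ge2C_0\sqrt d$. Call a cube $Q$ *full* if each of its $L^d$ congruent subcubes contains a training particle.

In a full cube, select the first training particle of each subcube. By scaling and the choice of $L$, $\sup_Q|P|$ is at most twice the maximum of $|P|$ over the selected points. Let $P_Q$ be the least squares fit of degree at most $\ell$ to $w$ at these points.

Least squares is an orthogonal projection. The fit therefore has norm at most $\Lambda=2L^{d/2}$, from the maximum norm on the data to the supremum norm on $Q$. It also reproduces polynomials of degree at most $\ell$. Comparison with a Taylor polynomial of $w$ gives
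$$\sup_Q|P_Q-w|\le C\,(\text{side of }Q)^s.$$

**The rule.** Let $Q_j(z)$ be the dyadic cube of side $2^{-j}$ containing $z$. Let $j(z)$ be the first $j\ge0$ for which $Q_j(z)$ is not full, capped at $j_*=\lceil\log_2m\rceil$. If $j(z)=0$, set $u(z)=0$. Otherwise set $u(z)=P_Q(z)$ with $Q=Q_{j(z)-1}(z)$. Take $r=h$.

This rule is admissible, and $|u(z)-w(z)|\le C2^{-sj(z)}$. Each level has at most $m$ full cubes, so $u$ is polynomial on each of $O(m\log m)$ cubes and zero elsewhere.

**Its risk.** For $j<j_*$ and any training particle $z_l$, a union bound over subcubes gives
$$\mathbb P\big(j(z)=j\mid z_l\big)\le L^d\exp\big(-(m-1)\,q_-(z)\,L^{-d}2^{-jd}\big).$$
For $x>0$ we have $\sum_{j\in\mathbb Z}2^{-2sj}e^{-x2^{-jd}}\le Cx^{-2s/d}$, as is seen by splitting the sum at $2^{jd}=x$. The level $j_*$ adds at most $Cm^{-2s}$ to the mean squared error. Since $q_-\le1$,
$$\mathbb E\big[(u(z)-w(z))^2\mid z_l\big]\le C\big(m\,q_-(z)\big)^{-2s/d}.$$
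Inserting this into (6) and using (10) gives $R_m\le Cm^{-2s/d}$. The weights are bounded because $\|w\|_{C^s}<\infty$, so Theorem 2 completes the proof. ∎

## Appendix E. Lower Bounds

### E.1 Sensitivity of the gradient

Since $\psi'(v)=v/(1-v)$,
$$K^2\frac{\partial G}{\partial w_1}=\frac{w_1h_1}{\hat Z^2}-\sum_{k\ne1}\frac{w_k^2h_k}{\hat Z^2S_{-k}}. \tag{15}$$
Let $\kappa_w(z)$ be the conditional mean of (15) given $z_1=z$.

Suppose that $w$ satisfies (M), and that $f$ is bounded and supported where $w\ge c$. Whenever $f(z_1)\ne0$, the sums $S$ and $S_{-k}$, $k\ne1$, are at least $c$. Then $|\partial G/\partial w_1|\le C\sum_k|h_k|$, and the same holds for $w+tf$ with $t$ small. Dominated convergence and symmetry give
$$\frac{d}{dt}\gamma(w+tf)\Big|_{t=0}=\frac1K\int f\,\kappa_w\,dq. \tag{16}$$

### E.2 Proof of Theorem 3(a)

Normalize $\mathbb Ew_0=1$. The function $w_0h_i-2\mu_i$ is not zero almost everywhere. Otherwise $h_i$ would have a strict constant sign, contradicting $\mathbb Eh_i=0$. By continuity there is a closed cube $Q$ on which this function has constant sign and is bounded away from zero. On $Q$, the functions $q$ and $w_0$ are bounded below and $h$ is bounded.

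Divide $Q$ into $n^d$ congruent cells, where $n=\lceil(2K)^{1/d}\rceil$. Let $f_j$ be $c_0n^{-s}$ times a fixed nonnegative, nonzero smooth bump, dilated to have support inside cell $j$. For small $c_0$, all the functions
$$w_\omega=w_0+\sum_j\omega_jf_j,\qquad\omega\in[-1,1]^{n^d},$$
belong to $\mathcal W$. Also $\int f_j\,dq\ge cK^{-1-s/d}$.

We claim that $\kappa_{w_\omega}(z)\to w_0(z)h(z)-2\mu$, uniformly in $z\in Q$ and in $\omega$. Define $\mathcal N=\mathcal N_A\cup\mathcal N_B$ using the weights $w_0$, and condition on $z_1=z$.

- On $\mathcal N$, the expression (15) is bounded by $CK^2\sum_k|h_k|$. Its contribution is exponentially small by Lemma 1.
- Outside $\mathcal N$, we have $S_{-k}\ge K/8$, so (15) is bounded by the uniformly integrable variable $C(1+K^{-1}\sum_{k\ne1}|h_k|)$. The weights are uniformly bounded and $\sup|w_\omega-w_0|\le Cn^{-s}$. By the law of large numbers, $\hat Z$ and all the $S_{-k}/K$ tend to $1$, and $K^{-1}\sum_{k\neq1}w_k^2h_k$ tends to $2\mu$, in probability and uniformly in $z$ and $\omega$.

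This proves the claim. By (16), for large $K$, each derivative $\partial\gamma_i(w_\omega)/\partial\omega_j$ has constant sign and modulus at least $cK^{-2-s/d}$ on all of $[-1,1]^{n^d}$.

Now draw $\omega$ uniformly from $\{-1,1\}^{n^d}$. A query reveals at most one sign. Condition on the algorithm's randomness and on the signs of the cells it queries. Its output is then fixed, while at least $n^d-K\ge K$ signs remain independent and uniform. For each of these, the conditional mean of $\omega_j\gamma_i(w_\omega)$ has modulus at least $cK^{-2-s/d}$. By Bessel's inequality, the conditional variance of $\gamma_i(w_\omega)$ is at least $cK\cdot K^{-4-2s/d}$. Averaging shows that some $w_\omega$ has mean squared error at least $cK^{-3-2s/d}$.

Finally, (3), (16) and the claim give $|\gamma_i(w_\omega)|\le C/K$ uniformly in $\omega$, which yields the SNR bound. ∎

### E.3 Proof of Theorem 3(b)

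If $1\le w\le2$, then (15) gives $\kappa_w(z)=\lambda h(z)-\nu$, with a scalar $\lambda\ge\frac14$ and a vector $\nu$ satisfying $|\nu|\le4\,\mathbb E|h|$. Consider the states that contribute a nonzero term to the stated sum. For each of them, the component of $\kappa_w(z)$ along $h(z)$ is at least $|h(z)|/8$.

Let $w_\omega(z)=(3+\omega_z)/2$, where the $\omega_z$ are independent uniform signs, independent of the particles. Put $\Delta_z=\mathbb E[\omega_z\gamma(w_\omega)]$. Integrating (16) as $w(z)$ moves from 1 to 2 gives
$$|\Delta_z|\ge\frac{q(z)|h(z)|}{16K}.$$

Let $V_z$ indicate that $z$ is sampled, and let $p_z=\mathbb EV_z=1-(1-q(z))^K\le Kq(z)$. Let $\mathcal E=g-\gamma(w_\omega)$, which we may assume to be square integrable.

Unbiasedness gives $\mathbb E[\omega_z\mathcal E]=0$. When $z$ is not sampled, $g$ does not depend on $\omega_z$, so
$$\mathbb E[\omega_z(1-V_z)\mathcal E]=-(1-p_z)\Delta_z.$$
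Combining these two identities,
$$\mathbb E\big[\omega_z(V_z-p_z)\,\mathcal E\big]=(1-p_z)\Delta_z.$$
The variables $\omega_z(V_z-p_z)$ are orthogonal, with second moments $p_z(1-p_z)$. Bessel's inequality over the states under consideration gives
$$\mathbb E|\mathcal E|^2\ge\sum_z\frac{1-p_z}{p_z}|\Delta_z|^2\ge\frac1{256K^3}\sum_zq(z)|h(z)|^2\big(1-q(z)\big)^K.$$
The left side is an average of $\operatorname{Var}g$ over weight functions with values in $\{1,2\}$, so it is at most their supremum. ∎
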